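\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Om}{\mathbf{\Omega}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bu}{\bm{u}}
\newcommand{\be}{\bm{e}}
\newcommand{\bh}{\bm{h}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{\bf Sharp posterior robustness in Bayesian graphical modeling with $\gamma$-divergence}
\author{Claude}
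\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Posterior distributions built from the $\gamma$-divergence protect inference on a Gaussian precision matrix against outliers. Onizuka and Hashimoto proved that their posterior, if it is proper for all data sets, converges to the outlier-free posterior when the outliers diverge along straight lines. Their theorem gives no rate. This paper determines when the convergence holds and how fast it is. We first give a necessary and sufficient condition that is valid for every prior. The main result is a pair of matching upper and lower bounds on the total variation distance between the two posteriors, uniform in the sample size and in the positions of the outliers. It covers all graphs, decomposable or not, and mixtures of graphs. The rate is polynomial, with an explicit exponent determined by the connected components of the contaminated variables and by their neighbors. For a posterior scaled to concentrate as the sample grows, under a prior with bounded support, we find the exact asymptotic distance and the critical size of the outliers. We also find the sharp tail condition for diffuse priors on the diagonal. In particular, with a flat diagonal prior and data bounded away from zero, the posterior of Onizuka and Hashimoto is robust if and only if there are at most four variables.
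\end{abstract}

\section{Introduction}\label{sec:1}

Many multivariate problems ask which pairs of variables remain dependent once the others are known. In a Gaussian graphical model, independent observations follow
\begin{equation}\label{model}
\by_i\sim\mathcal{N}_p(\bm{0},\Om^{-1}),\qquad i=1,\dots,n,
\end{equation}
and the answer is given by the zeros of the precision matrix $\Om=(\omega_{ij})$, which belongs to the cone $M^+$ of positive definite matrices. The graphical lasso \citep{friedman} estimates $\Om$ with the penalty $\|\Om\|_1=\sum_{i,j}|\omega_{ij}|$. Its Bayesian version \citep{wang} uses the prior
\begin{equation}\label{lasso}
\pi(\Om)\propto\exp(-\lambda\|\Om\|_1)1_{\{\Om\in M^+\}},\qquad\lambda>0.
\end{equation}
Exact zeros can be imposed by a $G$-Wishart prior \citep{roverato} or by a spike-and-slab prior.

A single outlier can ruin inference based on \eqref{model}. \citet{hirose} therefore replaced the likelihood by the $\gamma$-divergence of \citet{fujisawa}, which gives the $\gamma$-lasso. \citet{onizuka} introduced a corresponding posterior, the MAP $\gamma$-posterior. Their main result (Theorem 2 there) is its \emph{posterior robustness}: if the posterior is proper for all observations, the sample size is fixed, and the outliers have the form $\bm{a}_i+z\bm{b}_i$, then the posterior converges in $L_1$ to the outlier-free posterior as $z\to\infty$.

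Posterior robustness has mostly been studied for heavy-tailed univariate models \citep{desgagne,gagnon}. For $\gamma$-divergence posteriors in regression, see \citet{hashimoto} and \citet{momozaki}. For multivariate data, \citet{hamura} proved it for a log-Pareto sandwich mixture under element-wise contamination. \citet{arashi} found the limiting posterior of scale mixtures with a shared shape, and proved robustness for a model with a separate outlier component. \citet{nikai} obtained existence conditions and breakdown points for the $\gamma$-lasso as a point estimator, and \citet{holder} studied a H\"older-divergence posterior and its normal approximation. To our knowledge, no rate is available in the theorem of \citet{onizuka}. It is thus unclear how much a finite outlier changes the posterior, and what role the graph plays.

In this paper, we improve that theorem in three ways. Theorem~\ref{thm:iff} replaces its hypothesis by a necessary and sufficient condition. Theorem~\ref{thm:rate}, the main result, shows that for priors on an arbitrary graph $G$ the total variation distance between the two posteriors has the exact order
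\[
\frac1n\sum_{i\text{ outlying}}\exp\left\{-\int_1^\infty\kappa_G\big(\{j:|y_{ij}|>t\}\big)\frac{dt}{t}\right\},
\]
where $\kappa_G$ is an explicit set function. Different outliers, and different coordinates of one outlier, may have unrelated magnitudes. For the posterior and prior used by \citet{onizuka}, the order is $n^{-1}\sum\|\by_i\|^{-\{p+1+1/(1+\gamma)\}}$, summed over the outliers. Theorem~\ref{thm:large} treats posteriors that concentrate as $n\to\infty$. There, the critical squared Mahalanobis distance for a fixed proportion of outliers is $\gamma^{-1}(\log n+2\log\log n)$.

Section~\ref{sec:2} contains the three theorems and their proofs. Section~\ref{sec:3} uses them to compare common priors, with proofs in Appendix~\ref{sec:A}. Section~\ref{sec:4} states the limitations of the results.

\section{Robustness of Bayesian graphical models}\label{sec:2}

Throughout, $[l]=\{1,\dots,l\}$, $\be_j$ is the $j$th coordinate vector, $\|\cdot\|$ is the Euclidean norm, and $\|\bx\|_{\Om}=(\bx^\top\Om\bx)^{1/2}$. The positive constants $c$ and $C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

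\subsection{$\gamma$-posterior distribution}

Fix $\gamma>0$ and a learning rate $w>0$, and put
\[
\alpha=\frac{w}{2(1+\gamma)},\qquad\beta=\frac w\gamma.
\]
The prior $\Pi$ is a nonzero $\sigma$-finite measure on $M^+$. The $\gamma$-posterior for the data $\cD=(\by_1,\dots,\by_n)$ is
\begin{equation}\label{post}
\pi_\gamma(d\Om\mid\cD)\propto|\Om|^{\alpha}\left\{\sum_{i=1}^n\exp\left(-\frac\gamma2\by_i^\top\Om\by_i\right)\right\}^{\beta}\Pi(d\Om).
\end{equation}
The MAP $\gamma$-posterior of \citet{onizuka} is the case $w=1$. The choice $w=n$ is the scaling of the synthetic posterior of \citet{hashimoto}.

Partition $[n]$ into nonempty sets $\cK$ of non-outliers and $\cL$ of outliers. Let $k=|\cK|$ and $\cD^*=(\by_i)_{i\in\cK}$. The posterior $\pi_\gamma(\cdot\mid\cD^*)$ is defined by \eqref{post} with the same $\gamma$, $w$ and $\Pi$, and with the sum restricted to $\cK$. We study
\[
\TV=\sup_A\big|\pi_\gamma(A\mid\cD)-\pi_\gamma(A\mid\cD^*)\big|,
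\]
which is half of the $L_1$ distance.

\begin{definition}[Posterior robustness]\label{def}
Consider a sequence of data sets with proper posteriors, in which $n$ and $\cD^*$ are fixed and $\min_{i\in\cL}\|\by_i\|\to\infty$. Posterior robustness holds along the sequence if $\TV\to0$.
\end{definition}

The outliers $\bm{a}_i+z\bm{b}_i$ with $\bm{b}_i\ne\bm{0}$ are a special case. The following notation is used in all proofs. Let $\mu(d\Om)=|\Om|^\alpha\Pi(d\Om)$ and
\[
T_{\mathcal{A}}(\Om)=\frac1k\sum_{i\in\mathcal{A}}\exp\left(-\frac\gamma2\by_i^\top\Om\by_i\right)\quad(\mathcal{A}=\cK,\cL),\qquad R=(T_\cK+T_\cL)^\beta-T_\cK^\beta>0.
\]
When the posteriors are proper, put $Z=\int T_\cK^\beta\,d\mu$ and $\Delta=\int R\,d\mu$. Then
\begin{equation}\label{mix}
\pi_\gamma(\cdot\mid\cD)=(1-\varepsilon)\pi_\gamma(\cdot\mid\cD^*)+\varepsilon Q,\qquad\varepsilon=\frac{\Delta}{Z+\Delta},\qquad dQ=\frac{R\,d\mu}{\Delta}.
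\end{equation}

\subsection{Theoretical properties under general priors}

Propriety and robustness are both decided by the function
\[
F(\bx)=\int\exp\left(-\frac w2\bx^\top\Om\bx\right)\mu(d\Om),\qquad\bx\in\R^p.
\]

\begin{theorem}\label{thm:iff}
The posterior \eqref{post} is proper if and only if $F(\by_i)<\infty$ for all $i$. Along any sequence as in Definition~\ref{def},
\[
\TV\to0\iff\max_{i\in\cL}F(\by_i)\to0,\qquad\qquad\TV\to1\iff\max_{i\in\cL}F(\by_i)\to\infty.
\]
\end{theorem}

\begin{proof}
For at most $n$ nonnegative numbers $t_i$, we have $\max_it_i^\beta\le(\sum_it_i)^\beta\le n^\beta\sum_it_i^\beta$. Since $\beta\gamma=w$, this proves the first claim. It also shows that $\int T_\cL^\beta\,d\mu\asymp\max_{i\in\cL}F(\by_i)$ along the sequence.

The density of $\pi_\gamma(\cdot\mid\cD)$ with respect to $\pi_\gamma(\cdot\mid\cD^*)$ is $(1-\varepsilon)\varrho$, where $\varrho=(1+T_\cL/T_\cK)^\beta\ge1$. Hence $\TV=\int\{1-(1-\varepsilon)\varrho\}_+\,\pi_\gamma(d\Om\mid\cD^*)$. As $T_\cL\to0$ pointwise on $M^+$, dominated convergence gives
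\[
|\TV-\varepsilon|\le\int\min(1,\varrho-1)\,\pi_\gamma(d\Om\mid\cD^*)\to0.
\]
Thus $\TV\to0$ if and only if $\Delta\to0$, and $\TV\to1$ if and only if $\Delta\to\infty$.

To estimate $\Delta$ we use the device of \citet{brezis}. For $s,t\ge0$,
\[
|(s+t)^\beta-s^\beta-t^\beta|\le t^\beta/2+Cs^\beta.
\]
Indeed, the first term on the right suffices when $s/t$ is small enough, and the second suffices otherwise. So the function $(|R-T_\cL^\beta|-T_\cL^\beta/2)_+$ is dominated by the fixed integrable function $CT_\cK^\beta$. It tends to zero pointwise, and therefore
\[
\frac12\int T_\cL^\beta\,d\mu-o(1)\le\Delta\le\frac32\int T_\cL^\beta\,d\mu+o(1).
\]
Both equivalences follow.
\end{proof}

Propriety for all observations means $F(\bm{0})<\infty$. In that case $F(\bx)\to0$ as $\|\bx\|\to\infty$ by dominated convergence, so Theorem~\ref{thm:iff} contains Theorem 2 of \citet{onizuka}. Section~\ref{sec:diffuse} shows that their hypothesis is not necessary, and that propriety for the data at hand is not sufficient.

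\subsection{Sharp rates on graphical structures}

Let $G$ be an undirected graph on $[p]$ with edge set $E_G$. Let $\mathbb{S}_G$ be the space of symmetric matrices whose off-diagonal entries vanish outside $E_G$, and put $M_G^+=M^+\cap\mathbb{S}_G$. We write $d_G\Om$ for Lebesgue measure on the $p+|E_G|$ free entries, restricted to $M_G^+$.

\begin{assumption}\label{ass}
For some $\nu\ge0$ and a nonempty family $\mathcal{G}$ of graphs,
\[
\Pi(d\Om)=\sum_{G\in\mathcal{G}}|\Om|^\nu g_G(\Om)\,d_G\Om.
\]
There are $c_0,r_0>0$ such that $g_G(\Om)\ge c_0$ when $\tr\Om\le r_0$. Moreover, $0\le g_G(\Om)\le\bar g_G(\tr\Om)$, where $\bar g_G$ is bounded and non-increasing and
\[
\int_0^\infty\bar g_G(s)s^{N_G-1}ds<\infty,\qquad N_G=p+|E_G|+p(\alpha+\nu).
\]
\end{assumption}

The prior \eqref{lasso} satisfies the assumption. So do point-mass spike-and-slab priors with exponential diagonals and Laplace or normal slabs, and $G$-Wishart priors with density proportional to $|\Om|^\nu\exp\{-\tr(\mathbf{D}\Om)/2\}$, $\mathbf{D}\in M^+$.

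For $\Gamma\subset[p]$, let $\partial\Gamma$ be the set of vertices outside $\Gamma$ with a neighbor in $\Gamma$. For $S\subset[p]$, define
\begin{equation}\label{kappa}
\kappa_G(S)=\sum_{\Gamma}\big(|\Gamma|+|\partial\Gamma|+\theta\big),\qquad\theta=1+2(\alpha+\nu).
\end{equation}
The sum is over the \emph{components of $S$}, that is, the connected components of the subgraph induced by $S$. In particular $\kappa_G(\emptyset)=0$. For $\bx\in\R^p$, put
\begin{equation}\label{Psi}
\Psi_G(\bx)=\exp\left\{-\int_1^\infty\kappa_G\big(\{j:|x_j|>t\}\big)\frac{dt}t\right\},\qquad\Psi(\bx)=\max_{G\in\mathcal{G}}\Psi_G(\bx).
\end{equation}

For each fixed $\Om$, the weight of an outlier in \eqref{post} decays like $\exp(-c\|\by_i\|^2)$. However, there are nearly singular matrices under which the outlier looks ordinary. The next lemma measures that set of matrices, and it is the key step of the paper. Write $q_{\bx}(\Om)=\tr\Om+\bx^\top\Om\bx$.

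\begin{lemma}\label{lem}
For every graph $G$ and every $\bx\in\R^p$,
\[
V_G(\bx):=\int_{\{q_{\bx}\le1\}}|\Om|^{\alpha+\nu}\,d_G\Om\asymp\Psi_G(\bx),
\]
with constants that depend only on $p$ and $\alpha+\nu$.
\end{lemma}

By homogeneity, $V_G(\bx)$ is a constant multiple of a $G$-Wishart normalizing constant with scale matrix $\bI+\bx\bx^\top$. For decomposable graphs the lemma can be read off from the clique--separator formula of \citet{dawid}. That formula is not available for other graphs; see \citet{uhler} for exact expressions in general. Our proof borrows two standard ideas: the elimination tree of sparse matrix factorization \citep{liu}, and the comparison of a convex set with a symmetric neighborhood of a central point, as in interior-point methods \citep{nesterov}.

\begin{proof}
\emph{Step 1: reduction and a change of basis.} Both sides are unchanged if we flip signs of coordinates, or relabel the coordinates and the vertices together. So let all $x_j\ge0$. Replacing $x_j$ by $\max(x_j,1)$ does not change $\Psi_G$. It adds to $\bx$ a vector $\bm{d}$ with $\|\bm{d}\|_{\Om}^2\le p\tr\Om$, so it changes $q_{\bx}$ by a factor of at most $2p+1$ in either direction. By homogeneity, it changes $V_G$ by a bounded factor. We may therefore assume $x_1\ge\dots\ge x_p\ge x_{p+1}:=1$. Then
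\begin{equation}\label{Psiprod}
\Psi_G(\bx)=\prod_{l=1}^p(x_{l+1}/x_l)^{\kappa_G([l])}.
\end{equation}

Let $\Gamma_j$ be the component of $[j]$ that contains $j$. Put $j^+=\min\partial\Gamma_j$, or $j^+=p+1$ if $\partial\Gamma_j$ is empty, so that $j^+>j$. Indexing each component by its largest vertex, we see that
\begin{itemize}
\item[(a)] the components of $[l]$ are the sets $\Gamma_j$ with $j\le l<j^+$;
\item[(b)] $\Gamma_j$ is the disjoint union of $\{j\}$ and the sets $\Gamma_i$ with $i^+=j$.
\end{itemize}
Write $\bx_S=\sum_{i\in S}x_i\be_i$, $\bu_j=\bx_{\Gamma_j}/x_{j^+}$ and $\bU=(\bu_1,\dots,\bu_p)$. By (b) and (a), respectively,
\begin{equation}\label{inverse}
\be_j=\frac{x_{j^+}}{x_j}\bu_j-\sum_{i:\,i^+=j}\bu_i,\qquad\bx=\sum_{j:\,j^+=p+1}\bu_j.
\end{equation}
All coefficients in \eqref{inverse} lie in $[-1,1]$. The matrix $\bU$ is upper triangular. If $m_l$ is the number of components of $[l]$, then (a) gives
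\begin{equation}\label{detU}
|\bU|=\prod_{j=1}^p\frac{x_j}{x_{j^+}}=\prod_{l=1}^p(x_l/x_{l+1})^{m_l}.
\end{equation}

\emph{Step 2: comparison with a polytope.} Let $\cB=\{\bH\in\mathbb{S}_G:|\bu_i^\top\bH\bu_j|\le1\text{ for all }i,j\}$. We show that
\begin{equation}\label{step2}
V_G(\bx)\asymp|\bU|^{-2(\alpha+\nu)}\vol(\cB).
\end{equation}
Let $\Om\in M_G^+$ satisfy $q_{\bx}(\Om)\le1$. Vectors supported on different components of $[j^+-1]$ are $\Om$-orthogonal, and $\Gamma_j$ is one of these components. Hence
\[
\|\bx_{\Gamma_j}\|_{\Om}\le\|\bx_{[j^+-1]}\|_{\Om}\le\|\bx\|_{\Om}+\sum_{v=j^+}^px_v\|\be_v\|_{\Om}\le p\,x_{j^+}.
\]
So $\|\bu_j\|_{\Om}\le p$. The Cauchy--Schwarz and Hadamard inequalities give $\Om\in p^2\cB$ and $|\Om|\le p^{2p}|\bU|^{-2}$. This proves the upper bound in \eqref{step2}.

For the lower bound, define $\Om_*\in M_G^+$ by the quadratic form
\[
\bm{\xi}^\top\Om_*\bm{\xi}=\sum_{v=1}^p\frac{\xi_v^2}{x_v^2}+\sum_{\{i,v\}\in E_G,\ i<v}x_v^2\left(\frac{\xi_i}{x_i}-\frac{\xi_v}{x_v}\right)^2.
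\]
Then $\tr\Om_*\le p+2|E_G|\le p^2$ and $\bx^\top\Om_*\bx=p$, so $q_{\bx}(\Om_*)\le2p^2$. If $\bm{\xi}=\bU\bm{\eta}$, then \eqref{inverse} gives
\[
\eta_j=x_{j^+}\left(\frac{\xi_j}{x_j}-\frac{\xi_{j^+}}{x_{j^+}}\right),\qquad\xi_{p+1}:=0.
\]
If $j^+=p+1$, then $\eta_j^2$ is a term of the first sum in the quadratic form. Otherwise $j$ is joined to $j^+$ by a path in $[j^+]$ with fewer than $p$ edges, and each of these edges has weight $x_v^2\ge x_{j^+}^2$. Telescoping along the path and using the Cauchy--Schwarz inequality, we get $\eta_j^2\le p\,\bm{\xi}^\top\Om_*\bm{\xi}$. Thus $\bU^\top\Om_*\bU\succeq p^{-2}\bI$.

For $\bH\in\cB$, the operator norm of $\bU^\top\bH\bU$ is at most $p$, so $\pm\bH\preceq p^3\Om_*$. The matrices
\[
\frac1{3p^2}\left(\Om_*+\frac{\bH}{2p^3}\right),\qquad\bH\in\cB,
\]
therefore lie between $\Om_*/(6p^2)$ and $\Om_*/(2p^2)$. They belong to $M_G^+$, satisfy $q_{\bx}\le1$, and have determinant at least $c|\bU|^{-2}$. This proves \eqref{step2}.

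\emph{Step 3: the polytope is comparable to a product.} Put $A_v=\{i<v:\{i,v\}\in E_G\}$ for $v\in[p]$, and $A_{p+1}=[p]$. We identify $\R^{A_v}$ with the vectors in $\R^p$ supported on $A_v$, and a zero-dimensional space has volume one. For $\bH=(H_{ij})\in\mathbb{S}_G$, let
\[
\bh_v=\sum_{i<v}H_{iv}\be_i\in\R^{A_v}\quad(v\in[p]),\qquad\bh_{p+1}=\bH\bx.
\]
The linear map $\bH\mapsto(\bh_1,\dots,\bh_{p+1})$ keeps the free off-diagonal entries and sends $H_{vv}$ to $x_vH_{vv}$ plus off-diagonal terms. It is a bijection with Jacobian $\prod_vx_v=\prod_l(x_l/x_{l+1})^l$. Define
\[
\mathcal{P}_v=\{\bh\in\R^{A_v}:|\bu_j^\top\bh|\le1\text{ for all }j<v\},\qquad v\in[p+1].
\]
Note that $\bu_j^\top\bh_v=\bu_j^\top\bH\be_v$ for $j<v\le p$. By \eqref{inverse}, $\bH\in\cB$ implies $\bh_v\in p\mathcal{P}_v$ for all $v\in[p+1]$.

Conversely, suppose that $\bh_v\in\mathcal{P}_v$ for all $v$, and let $i\le j$. The connected set $\Gamma_i$ lies in a single component of $[j^+-1]$. If that component is not $\Gamma_j$, then $\bu_i^\top\bH\bu_j=0$. If it is $\Gamma_j$, then
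\[
x_{j^+}\,\bu_i^\top\bH\bu_j=\bu_i^\top\bH\bx_{[j^+-1]}=\bu_i^\top\bh_{p+1}-\sum_{v=j^+}^px_v\,\bu_i^\top\bh_v,
\]
which is at most $p\,x_{j^+}$ in absolute value. So $\bH\in p\cB$. Consequently,
\begin{equation}\label{step3}
\vol(\cB)\asymp\prod_{l=1}^p(x_{l+1}/x_l)^l\prod_{v=1}^{p+1}\vol(\mathcal{P}_v).
\end{equation}

\emph{Step 4: the volume of a factor.} For $1\le l<v$, let $d_{lv}$ be the number of components of $[l]$ that meet $A_v$, and put $d_{vv}=0$. We claim that
\begin{equation}\label{step4}
\vol(\mathcal{P}_v)\asymp\prod_{l<v}(x_{l+1}/x_l)^{d_{lv}}.
\end{equation}
This is trivial if $A_v$ is empty. Otherwise use the coordinates $t_i=x_ih_i$, $i\in A_v$. For $l<v$ and a component $\Gamma$ of $[l]$ that meets $A_v$, call $\sum_{i\in\Gamma\cap A_v}t_i$ a \emph{form of level $l$}. If $j<v$ and $\Gamma_j$ meets $A_v$, then $j^+\le v$. By (a), $\Gamma_j$ gives a form of each level $l$ with $j\le l<j^+$, and the smallest of the corresponding numbers $x_{l+1}$ is $x_{j^+}$. Hence $\mathcal{P}_v$ is the set on which, for each $l<v$, all forms of level $l$ have absolute value at most $x_{l+1}$.

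Let $W_l$ be the span of the forms of levels $l,\dots,v-1$, and let $W_v=\{0\}$. For $l+1<v$, fact (b) shows that each form of level $l+1$ is a sum of forms of level $l$ and possibly $t_{l+1}$. It also shows that $t_{l+1}\in W_l$ if $l+1\in A_v$. By downward induction, $W_l$ is spanned by the forms of level $l$ and the coordinates $t_i$ with $i\in A_v\setminus[l]$. These have disjoint supports, so
\[
\dim W_l=d_{lv}+|A_v\setminus[l]|,\qquad\dim W_1=|A_v|.
\]

Choose a basis of $W_{v-1}$ among the forms of level $v-1$, extend it to $W_{v-2}$ by forms of level $v-2$, and continue down to $W_1$. Consider the parallelepiped on which each basis form chosen at level $l$ is bounded by $x_{l+1}$. It contains $\mathcal{P}_v$. It is also contained in $C\mathcal{P}_v$, because each form of level $l$ is a linear combination of basis forms chosen at levels $l'\ge l$, and $x_{l'+1}\le x_{l+1}$. The coefficients of these combinations and the determinant of the basis depend only on $v$ and the labeled graph, for which there are finitely many possibilities. Returning to the coordinates $h_i$, we obtain
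\[
\vol(\mathcal{P}_v)\asymp\prod_{i\in A_v}x_i^{-1}\prod_{l<v}x_{l+1}^{\dim W_l-\dim W_{l+1}}=x_1^{-d_{1v}}\prod_{l<v}x_{l+1}^{d_{lv}-d_{l+1,v}},
\]
which is \eqref{step4}.

Finally, for $l<v\le p$, a component $\Gamma$ of $[l]$ meets $A_v$ exactly when $v\in\partial\Gamma$, and it always meets $A_{p+1}$. Thus $\sum_{v>l}d_{lv}=\sum_\Gamma(|\partial\Gamma|+1)$. Combining \eqref{detU}--\eqref{step4}, the exponent of $x_{l+1}/x_l$ in $V_G(\bx)$ is
\[
2(\alpha+\nu)m_l+l+\sum_\Gamma(|\partial\Gamma|+1)=\kappa_G([l]).
\]
This agrees with \eqref{Psiprod}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:rate}
Suppose that Assumption~\ref{ass} holds and $\gamma\le w$, and let $M>1$. There are positive constants $c$, $C$ and $z_0$, depending only on $p,\gamma,w,\Pi$ and $M$, such that
\[
\frac cn\sum_{i\in\cL}\Psi(\by_i)\le\TV\le\frac Cn\sum_{i\in\cL}\Psi(\by_i)
\]
for every $n$ and every data set with
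\[
n\le Mk,\qquad\frac1k\sum_{i\in\cK}\|\by_i\|^2\le M,\qquad\min_{i\in\cL}\|\by_i\|\ge z_0.
\]
The upper bound does not need the last condition. For $\gamma>w$ the same statement holds with constants that may also depend on $n$.
\end{theorem}

\begin{proof}
The measure $|\Om|^{\alpha+\nu}d_G\Om$ gives mass $s^{N_G}V_G(\bx)$ to $\{q_{\bx}\le s\}$. Let $b=\min(\gamma,w)/2$. One of the two terms of $q_{\bx}$ is at least $q_{\bx}/2$, so
\[
g_G(\Om)\exp(-b\,\bx^\top\Om\bx)\le\bar g_G(q_{\bx}/2)+\bar g_G(0)\exp(-b\,q_{\bx}/2).
\]
The right side is a function of $s=q_{\bx}$ that is integrable against $s^{N_G-1}ds$. Lemma~\ref{lem} and Assumption~\ref{ass} therefore give, for all $\bx$,
\begin{equation}\label{two}
\int\exp(-b\,\bx^\top\Om\bx)\,\mu(d\Om)\le C\Psi(\bx),\qquad\mu\{q_{\bx}\le r_0\}\ge c\Psi(\bx).
\end{equation}
Taking $\bx=\bm{0}$ shows that $\mu$ is finite. By Jensen's inequality and the conditions on the data,
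\begin{equation}\label{Tbound}
\exp(-\gamma M\tr\Om/2)\le T_\cK\le1,\qquad T_\cK+T_\cL\le M.
\end{equation}
Hence $Z\asymp1$, $\Delta\le C$, $\varepsilon\asymp\Delta$, and $\pi_\gamma(\cdot\mid\cD^*)\le C\mu$.

If $\beta\ge1$, the mean value theorem gives $R\le\beta M^{\beta-1}T_\cL$. If $\beta<1$, subadditivity gives $R\le k^{-\beta}\sum_{i\in\cL}\exp(-w\by_i^\top\Om\by_i/2)$; this is the only source of dependence on $n$. In both cases \eqref{two} yields
\begin{equation}\label{Dupper}
\Delta\le\frac Cn\sum_{i\in\cL}\Psi(\by_i).
\end{equation}
Since $\TV\le\varepsilon$ by \eqref{mix}, the upper bound follows.

For the lower bound, let $A=\{\Om\in M^+:\tr\Om\le r_0,\ \lambda_{\min}(\Om)\le r_0/z_0^2\}$. By \eqref{Tbound} and the mean value theorem, $R\ge cT_\cL$ on $A$, for any $\beta>0$. For $i\in\cL$, the set $\{q_{\by_i}\le r_0\}$ is contained in $A$, and the $i$th term of $T_\cL$ is at least $e^{-\gamma r_0/2}/k$ on it. So \eqref{two} gives
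\[
\Delta\ge\int_AR\,d\mu\ge\frac cn\sum_{i\in\cL}\Psi(\by_i).
\]
Together with \eqref{Dupper}, this shows that $Q(A)\ge c_1>0$, where $c_1$ does not depend on $z_0$. As $z_0\to\infty$, the set $A$ decreases to the empty set. We can thus choose $z_0$, independently of the data, so that $\pi_\gamma(A\mid\cD^*)\le C\mu(A)\le c_1/2$. By \eqref{mix},
\[
\TV\ge\varepsilon\{Q(A)-\pi_\gamma(A\mid\cD^*)\}\ge\frac{c_1\varepsilon}2\ge\frac cn\sum_{i\in\cL}\Psi(\by_i).\qedhere
\]
\end{proof}

For the MAP $\gamma$-posterior, the condition $\gamma\le w$ is $\gamma\le1$, which includes the values $0.05$ and $0.1$ recommended by \citet{onizuka}. Since $M$ is arbitrary, the outliers may be the majority. Their effects add up to within a constant factor, so placing them on a common line does not change the order. When $\mathcal{G}$ contains several graphs, the upper bound also controls the change in every posterior edge probability.

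\subsection{Large-sample properties}

With $w$ fixed, the bound $\pi_\gamma(\cdot\mid\cD^*)\le C\mu$ in the last proof shows that the posterior does not concentrate as $n\to\infty$. We now let $w$ grow with $n$. The normal approximation below is the usual Laplace argument for generalized posteriors \citep[see][]{miller}. What we add is the exact effect of the outliers. For outliers that diverge with $n$ in quantile regression, see \citet{han}.

Fix $G$ and $\Om_0\in M_G^+$, and give $\mathbb{S}_G$ the inner product whose norm is
\[
\|\bH\|_0^2=\frac{\tr\{(\Om_0^{-1}\bH)^2\}}{2(1+\gamma)^2}.
\]
Let $\Phi$ be the standard normal distribution function, put $s_i=\by_i^\top\Om_0\by_i$, and define
\[
\delta_n=\frac{(1+\gamma)^{p/2}\sqrt w}{2k}\max_{\bH\in\mathbb{S}_G,\ \|\bH\|_0=1}\ \sum_{i\in\cL}e^{-\gamma s_i/2}\,\by_i^\top\bH\by_i.
\]

\begin{theorem}\label{thm:large}
Let $\Pi$ be a probability measure on $M_G^+$ with bounded support and with a density that is continuous and positive at $\Om_0$. Let the non-outliers be independent $\mathcal{N}_p(\bm{0},\Om_0^{-1})$ vectors. Let $n\to\infty$ with $n\le Mk$, $w\to\infty$ and $w\le Mn$ for a fixed $M$. Suppose that the outliers are non-random, may depend on $n$, and satisfy $z_n=\min_{i\in\cL}\|\by_i\|\to\infty$. Then
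\[
\TV=2\Phi(\delta_n/2)-1+o_P(1).
\]
In particular, $\TV\to0$ in probability if and only if $n^{-1}\sqrt w\sum_{i\in\cL}s_ie^{-\gamma s_i/2}\to0$.
\end{theorem}

\begin{proof}
Gradients and Hessians are taken in $(\mathbb{S}_G,\|\cdot\|_0)$. The two posteriors are proportional to $e^{w\ell_n}\Pi$ and $e^{w\ell_n^*}\Pi$, where
\[
\ell_n=\frac{\log|\Om|}{2(1+\gamma)}+\frac{\log(T_\cK+T_\cL)}\gamma,\qquad\ell_n^*=\frac{\log|\Om|}{2(1+\gamma)}+\frac{\log T_\cK}\gamma.
\]
The derivatives of order $r$ of $\exp(-\gamma\by^\top\Om\by/2)$ are bounded by $C\|\by\|^{2r}$. By the uniform law of large numbers, $T_\cK$ converges in probability to its mean $|\bI+\gamma\Om_0^{-1}\Om|^{-1/2}$, together with two derivatives, uniformly on compact subsets of $M_G^+$. In the same sense $T_\cL\to0$, since $n\le Mk$ and $z_n\to\infty$. So both $\ell_n$ and $\ell_n^*$ converge in this sense to
\[
\ell(\Om)=\frac{\log|\Om_0|}{2(1+\gamma)}+\sum_{j=1}^p\left\{\frac{\log\lambda_j}{2(1+\gamma)}-\frac{\log(1+\gamma\lambda_j)}{2\gamma}\right\},
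\]
where the $\lambda_j$ are the eigenvalues of $\Om_0^{-1}\Om$. The summand has derivative $(1-\lambda_j)/\{2(1+\gamma)\lambda_j(1+\gamma\lambda_j)\}$. Hence $\Om_0$ is the unique maximizer of $\ell$, and the Hessian there is $-\mathrm{Id}$.

Let $f$ be $\ell_n$ or $\ell_n^*$, and fix a sufficiently small ball $\mathcal{O}$ around $\Om_0$ on which the prior density $\pi$ is bounded. With probability tending to one, the Hessian of $f$ is at most $-\mathrm{Id}/2$ on $\mathcal{O}$ and $f$ has a unique stationary point $\hat\Om_f$ there. This point converges to $\Om_0$ in probability. With probability tending to one, we also have $f\le f(\Om_0)-c$ on the support of $\Pi$ outside $\mathcal{O}$. Where $|\Om|$ is below a small constant, this follows from $T_\cK+T_\cL\le M$. The rest of the support lies in a compact subset of $M_G^+$, where it follows from uniform convergence.

In the variable $\bH=\sqrt w(\Om-\hat\Om_f)$, the function $\exp[w\{f(\Om)-f(\hat\Om_f)\}]\pi(\Om)$ converges to $\pi(\Om_0)\exp(-\|\bH\|_0^2/2)$. It is at most $C\exp(-\|\bH\|_0^2/4)$ for $\Om\in\mathcal{O}$. Its integral in $\bH$ over the remaining region is at most $Cw^{(p+|E_G|)/2}e^{-cw}\to0$. By dominated convergence along almost surely convergent subsequences, the posterior is within $o_P(1)$ of $\mathcal{N}(\hat\Om_f,w^{-1}\mathrm{Id})$ in total variation. Writing $\hat\Om$ and $\hat\Om^*$ for the two centers, we get
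\begin{equation}\label{gauss}
\TV=2\Phi\big(\sqrt w\,\|\hat\Om-\hat\Om^*\|_0/2\big)-1+o_P(1).
\end{equation}

Integrating the Hessian of $\ell_n$ between the centers, and using $\nabla\ell_n(\hat\Om)=\nabla\ell_n^*(\hat\Om^*)=0$, gives
\begin{equation}\label{shift}
\{\mathrm{Id}+o_P(1)\}(\hat\Om-\hat\Om^*)=\nabla(\ell_n-\ell_n^*)(\hat\Om^*)=\left.\frac{\nabla T_\cL-T_\cL\nabla T_\cK/T_\cK}{\gamma(T_\cK+T_\cL)}\right|_{\hat\Om^*}.
\end{equation}
For any weights $t_i\ge0$,
\begin{equation}\label{nocancel}
\max_{\bH\in\mathbb{S}_G,\ \|\bH\|_0=1}\sum_{i\in\cL}t_i\,\by_i^\top\bH\by_i\asymp\sum_{i\in\cL}t_i\|\by_i\|^2,
\end{equation}
where the lower bound follows from $\bI\in\mathbb{S}_G$. Thus $\|\nabla T_\cL\|_0\ge cz_n^2T_\cL$, and the second term of the numerator in \eqref{shift} is negligible relative to the first. The denominator converges to $\gamma(1+\gamma)^{-p/2}$. Therefore $\sqrt w\,\|\hat\Om-\hat\Om^*\|_0=\{1+o_P(1)\}\hat\delta_n$, where $\hat\delta_n$ is $\delta_n$ with $s_i$ replaced by $\hat s_i=\by_i^\top\hat\Om^*\by_i$. Now
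\[
|\hat\delta_n-\delta_n|\le\frac{C\sqrt w}k\sum_{i\in\cL}\|\by_i\|^2\big|e^{-\gamma\hat s_i/2}-e^{-\gamma s_i/2}\big|.
\]
The central limit theorem gives $\nabla\ell_n^*(\Om_0)=O_P(n^{-1/2})$, so $\hat\Om^*-\Om_0=O_P(n^{-1/2})$. For the terms with $\|\by_i\|^2\le n^{1/4}$ we have $\max_i|\hat s_i-s_i|=o_P(1)$, and by \eqref{nocancel} they contribute $o_P(1)\delta_n$. With probability tending to one, the other terms contribute at most $C\sqrt n\sup_{t\ge n^{1/4}}te^{-ct}\to0$. Hence
\[
\sqrt w\,\|\hat\Om-\hat\Om^*\|_0=\{1+o_P(1)\}\delta_n+o_P(1).
\]
Since $\Phi'(t)$ and $t\Phi'(t)$ are bounded, substitution in \eqref{gauss} proves the formula. The last assertion follows from \eqref{nocancel} and $s_i\asymp\|\by_i\|^2$.
\end{proof}

Suppose that $w\asymp n$, $|\cL|\asymp n$, and all outliers have the same squared Mahalanobis distance $s\to\infty$. Then $\delta_n\asymp\sqrt n\,se^{-\gamma s/2}$. So $\TV\to0$ in probability exactly when
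\[
\gamma s-\log n-2\log\log n\to\infty,
\]
and $\TV\to1$ when this quantity tends to $-\infty$.

The normal approximation can fail without bounded support. Take $p\ge2$, the prior \eqref{lasso} and $w=n=2k$, and let all outliers equal $z\be_1$ with $1\le z=o(n^{(p-1)/2})$. Put $\mathbf{D}=\mathrm{diag}(1/z,\sqrt n,\dots,\sqrt n)$. The set $\{\mathbf{DAD}:\bI\preceq\mathbf{A}\preceq2\bI\}$ has prior mass at least $e^{-Cn}$. On it, $T_\cL\ge e^{-\gamma}$ and $|\Om|\ge n^{p-1}/z^2\to\infty$. Hence $n^{-1}\log(Z+\Delta)\to\infty$. A fixed bounded set contributes at most $e^{Cn}$ to $Z+\Delta$, so its posterior probability tends to zero.

\section{Comparison of existing priors}\label{sec:3}

We apply Theorems~\ref{thm:iff} and~\ref{thm:rate} to three classes of priors.

\subsection{Bayesian graphical lasso}

\begin{proposition}\label{prop:lasso}
Under the prior \eqref{lasso} and the conditions on the data in Theorem~\ref{thm:rate},
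\[
\TV\asymp\frac1n\sum_{i\in\cL}\|\by_i\|^{-\{p+1+w/(1+\gamma)\}},
\]
with the same dependence of the constants as in that theorem.
\end{proposition}

With $w=1$, the exact rate in Theorem 2 of \citet{onizuka} under their prior is therefore $z^{-\{p+1+1/(1+\gamma)\}}$. It does not depend on which coordinates are contaminated.

\subsection{$G$-Wishart and spike-and-slab priors}

When the prior has exact zeros, the location of the contamination matters.

\begin{proposition}\label{prop:graph}
Suppose that Assumption~\ref{ass} holds. Fix $n$ and $\cD^*$, and let $\by_i=\bm{a}_i+z\bm{b}_i$ for $i\in\cL$, with $S_i=\{j:b_{ij}\ne0\}\ne\emptyset$. As $z\to\infty$,
\[
\TV\asymp z^{-\kappa},\qquad\kappa=\min_{i\in\cL}\min_{G\in\mathcal{G}}\kappa_G(S_i).
\]
If $\mathcal{G}=\{G\}$ and only variable $j$ is contaminated, then $\kappa=1+\deg_G(j)+\theta$. If $\mathcal{G}$ contains all graphs, then $\kappa=\min_i|S_i|+\theta$.
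\end{proposition}

For example, let $p=12$, $\gamma=0.1$ and $w=1$, and contaminate one entry of the data. The exponent is about $13.91$ under \eqref{lasso}, but about $2.91$ under a point-mass spike-and-slab prior with $\nu=0$. Theorem~\ref{thm:rate} also covers outliers that do not move on a line. On the four-cycle, which is not decomposable, the outlier $(z^2,z,z^2,0)^\top$ has level sets $\{1,2,3\}$ and $\{1,3\}$. These have exponents $4+\theta$ and $6+2\theta$, so the rate is $z^{-(10+3\theta)}$.

\subsection{Bayesian graphical lasso with diffuse diagonal priors}\label{sec:diffuse}

The original $\gamma$-lasso leaves the diagonal unpenalized, which corresponds to a flat prior on the diagonal. More generally, for $p\ge2$, $\lambda>0$ and $\zeta\ge0$, consider
\begin{equation}\label{diffuse}
\pi(\Om)=\prod_{j=1}^p(1+\omega_{jj})^{-\zeta}\exp\Big(-\lambda\sum_{i<j}|\omega_{ij}|\Big)1_{\{\Om\in M^+\}}.
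\end{equation}

\begin{proposition}\label{prop:diffuse}
Take the prior \eqref{diffuse}, and put
\[
\zeta_p=\alpha+\frac12-\frac{2(1+\alpha)}{p-1}.
\]
\begin{itemize}
\item[(i)] The posterior is proper for all data sets if and only if $\zeta>1+\alpha$. For every $\zeta\ge0$, it is proper whenever no $y_{ij}$ is zero.
\item[(ii)] If $\zeta>\zeta_p$, posterior robustness holds along every sequence in which all $|y_{ij}|$ stay bounded away from zero.
\item[(iii)] If $\zeta\le\zeta_p$, it fails whenever one entry of the data diverges and all other entries are fixed and nonzero. If $\zeta<\zeta_p$, then $\TV\to1$ in this case.
\end{itemize}
\end{proposition}

The hypothesis of \citet{onizuka} requires $\zeta>1+\alpha$, while the threshold for robustness is $\zeta_p<\alpha+1/2$. Now let $w=1$, so that $0<\alpha<1/2$. The improper prior with $\zeta=1$ is then robust in every dimension. The flat prior $\zeta=0$ is robust exactly when $p-1<2+2/(1+2\alpha)$, and the right side lies strictly between $3$ and $4$. So, for every $\gamma>0$, the flat prior is robust in the sense of (ii) when $p\le4$. When $p\ge5$, a single diverging entry sends $\TV$ to one, although the posterior remains proper.

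For $\zeta=0$, the condition of nonzero entries in (i) is the condition that \citet{nikai} found for the existence of the $\gamma$-lasso. They showed that one added observation can break the estimator down, with non-existence counted as breakdown. Part (iii) shows a failure of the posterior for data that stay away from zero.

\section{Concluding remarks}\label{sec:4}

We characterized posterior robustness of the $\gamma$-posterior for all priors, found its exact order on every graph, and found the critical size of the outliers when the posterior concentrates. The results have several limits. The mean is known and $p$ is fixed, and we did not optimize the dependence of the constants on $p$. Assumption~\ref{ass} excludes unbounded densities such as the horseshoe, for which only Theorem~\ref{thm:iff} applies. Theorem~\ref{thm:large} assumes a single graph and a prior with bounded support. Finally, all statements concern the posterior \eqref{post} itself, and not its approximation by the weighted Bayesian bootstrap.

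\appendix
\section{Proofs of propositions}\label{sec:A}

\begin{proof}[Proof of Proposition~\ref{prop:lasso}]
On $M^+$ we have $\tr\Om\le\|\Om\|_1\le p\tr\Om$. So Assumption~\ref{ass} holds with $\nu=0$ and the complete graph. Every nonempty $S$ is then connected and satisfies $|S|+|\partial S|=p$. Hence $\kappa_G(S)=p+1+2\alpha$ and $\Psi(\bx)=\max(1,|x_1|,\dots,|x_p|)^{-(p+1+2\alpha)}$. This is of the same order as $\|\bx\|^{-(p+1+2\alpha)}$ for $\|\bx\|\ge z_0$, and Theorem~\ref{thm:rate} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:graph}]
For large $z$, the set $\{j:|y_{ij}|>t\}$ equals $S_i$ when $C\le t\le cz$ and is empty when $t\ge Cz$. The other values of $t\ge1$ contribute $O(1)$ to the integral in \eqref{Psi}. So $\Psi_G(\by_i)\asymp z^{-\kappa_G(S_i)}$, and Theorem~\ref{thm:rate} gives the rate. The value for $S=\{j\}$ is immediate from \eqref{kappa}. For nonempty $S$ we have $\kappa_G(S)\ge|S|+\theta$, with equality when $S$ is a connected component of $G$. This gives the last claim.
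\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:diffuse}]
We use two determinant bounds. The first is Hadamard's inequality. The second concerns a symmetric matrix of order at most $p$ with diagonal entries at least $1$ and off-diagonal entries at most $1/(2p)$ in absolute value. By diagonal dominance, such a matrix is at least half of its diagonal part in the positive semidefinite order, so its determinant is at least $2^{-p}$ times the product of its diagonal entries. The two bounds show that $F(\bm{0})<\infty$ if and only if $\int_1^\infty t^{\alpha-\zeta}dt<\infty$. By Theorem~\ref{thm:iff}, this proves the first part of (i).

Put $J(t)=\int_0^tu^{\alpha+1/2}(1+u)^{-\zeta}du$, and note that $J(st)\le s^{\alpha+3/2}J(t)$ for $s\ge1$. Fix $\eta>0$. We claim that, uniformly over all $\bx$ with $\eta\le|x_j|\le|x_1|=z$ for every $j$,
\begin{equation}\label{Fdiffuse}
F(\bx)\asymp z^{-(p+1+2\alpha)}\prod_{j=2}^pJ(z/|x_j|).
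\end{equation}
Let $\mathbf{P}=(\bx,\be_2,\dots,\be_p)$ and write
\[
\mathbf{P}^\top\Om\mathbf{P}=\begin{pmatrix}\tau&\bm{r}^\top\\ \bm{r}&\bB\end{pmatrix},\qquad\bm{r}=\bB^{1/2}\bm{\xi},\qquad\tau=\sigma+\|\bm{\xi}\|^2.
\]
Here $\tau=\bx^\top\Om\bx$, $\bB=(\omega_{ij})_{i,j\ge2}$, and $r_j=(\Om\bx)_j$ for $j\ge2$, so $r_j^2\le\tau\omega_{jj}$. The matrix $\Om$ is positive definite exactly when $\bB$ is positive definite and $\sigma>0$. The congruence has Jacobian $z^{p+1}$, and $|\Om|=z^{-2}\sigma|\bB|$. Hence
\begin{equation}\label{Fint}
z^{p+1+2\alpha}F(\bx)=\int|\bB|^{\alpha+1/2}\sigma^\alpha e^{-w\tau/2}\pi(\Om)\,d\sigma\,d\bm{\xi}\,d\bB.
\end{equation}

For the upper bound, split the domain into the sets $s-1\le\tau+\sum_{i<j}|\omega_{ij}|<s$, $s=1,2,\dots$. On such a set, for $j\ge2$,
\[
\omega_{jj}|x_j|\le|r_j|+sz\le\frac{\omega_{jj}|x_j|}2+\frac s{2|x_j|}+sz,
\]
so $\omega_{jj}\le Csz/|x_j|$. Also $\sigma$, $\|\bm{\xi}\|^2$ and the off-diagonal entries of $\bB$ are bounded by $s$. By Hadamard's inequality, the set contributes at most
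\[
Cs^Ce^{-cs}\prod_{j=2}^pJ(Csz/|x_j|)\le C's^{C'}e^{-cs}\prod_{j=2}^pJ(z/|x_j|)
\]
to \eqref{Fint}. Summing over $s$ proves the upper bound in \eqref{Fdiffuse}.

For the lower bound, restrict \eqref{Fint} to the region
\[
0<\sigma\le1,\quad\|\bm{\xi}\|\le1,\quad|\omega_{ij}|\le\frac1{2p}\ \ (2\le i<j),\quad1\le\omega_{jj}\le\frac{2z}{|x_j|}\ \ (j\ge2).
\]
There $\bB$ is positive definite, $|\bB|\ge2^{-p}\prod_{j\ge2}\omega_{jj}$, $\tau\le2$, and $|r_j|\le2(z/\eta)^{1/2}\le Cz$. The first row of $\Om$ is bounded, because
\[
z|\omega_{1j}|\le|r_j|+\sum_{l\ge2}|\omega_{jl}x_l|\le Cz\quad(j\ge2),\qquad z\sqrt{\omega_{11}}\le\sqrt\tau+\sum_{j\ge2}|x_j|\sqrt{\omega_{jj}}\le Cz.
\]
Hence $\pi(\Om)\ge c\prod_{j\ge2}(1+\omega_{jj})^{-\zeta}$, and the integral is at least $c\prod_{j\ge2}\{J(2z/|x_j|)-J(1)\}$. For $t\ge1$ we have $J(2t)-J(1)\ge\{1-J(1)/J(2)\}J(t)$. This proves \eqref{Fdiffuse}.

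The prior is invariant under permutations of the variables. So \eqref{Fdiffuse} shows that $F$ is finite at every vector without zero coordinates, which completes (i). It also shows that, if $\min_j|x_j|\ge\eta$ and $z=\max_j|x_j|\to\infty$, then
\[
F(\bx)\le Cz^{-(p+1+2\alpha)}J(z)^{p-1}.
\]
The two sides have the same order when one coordinate diverges and the others are fixed. If $\zeta\ge\alpha+3/2$, then $\zeta>\zeta_p$ and $J(z)=O(\log z)$, so the right side tends to zero. Otherwise $J(z)\asymp z^{\alpha+3/2-\zeta}$, and the right side has order $z^{(p-1)(\zeta_p-\zeta)}$. Parts (ii) and (iii) now follow from Theorem~\ref{thm:iff}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arashi and Sadeghkhani(2026)]{arashi}
Arashi, M. and Sadeghkhani, A. (2026). Sparse Bayesian multivariate regression with a decoupled outlier component. arXiv:2606.09307.

\bibitem[Brezis and Lieb(1983)]{brezis}
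Brezis, H. and Lieb, E. (1983). A relation between pointwise convergence of functions and convergence of functionals. \emph{Proceedings of the American Mathematical Society} 88, 486--490.

\bibitem[Dawid and Lauritzen(1993)]{dawid}
Dawid, A. P. and Lauritzen, S. L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. \emph{Annals of Statistics} 21, 1272--1317.

\bibitem[Desgagn\'e(2015)]{desgagne}
Desgagn\'e, A. (2015). Robustness to outliers in location--scale parameter model using log-regularly varying distributions. \emph{Annals of Statistics} 43, 1568--1595.

\bibitem[Friedman et~al.(2008)]{friedman}
Friedman, J., Hastie, T. and Tibshirani, R. (2008). Sparse inverse covariance estimation with the graphical lasso. \emph{Biostatistics} 9, 432--441.

\bibitem[Fujisawa and Eguchi(2008)]{fujisawa}
Fujisawa, H. and Eguchi, S. (2008). Robust parameter estimation with a small bias against heavy contamination. \emph{Journal of Multivariate Analysis} 99, 2053--2081.

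\bibitem[Fujisawa et~al.(2026)]{holder}
Fujisawa, M., Adachi, M. and Matsubara, T. (2026). Generalised robust Bayes for joint inference of model and contamination. arXiv:2607.25665.

\bibitem[Gagnon et~al.(2020)]{gagnon}
Gagnon, P., Desgagn\'e, A. and B\'edard, M. (2020). A new Bayesian approach to robustness against outliers in linear regression. \emph{Bayesian Analysis} 15, 389--414.

\bibitem[Hamura et~al.(2025)]{hamura}
Hamura, Y., Irie, K. and Sugasawa, S. (2025). Outlier-robust Bayesian multivariate analysis with correlation-intact sandwich mixture. arXiv:2508.18004.

\bibitem[Han et~al.(2026)]{han}
Han, D., Kobayashi, G. and Sugasawa, S. (2026). Robust Bayesian quantile regression: Targeted and calibrated posterior inference. arXiv:2608.25186.

\bibitem[Hashimoto and Sugasawa(2020)]{hashimoto}
Hashimoto, S. and Sugasawa, S. (2020). Robust Bayesian regression with synthetic posterior distributions. \emph{Entropy} 22, 661.

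\bibitem[Hirose et~al.(2017)]{hirose}
Hirose, K., Fujisawa, H. and Sese, J. (2017). Robust sparse Gaussian graphical modeling. \emph{Journal of Multivariate Analysis} 161, 172--190.

\bibitem[Liu(1990)]{liu}
Liu, J. W. H. (1990). The role of elimination trees in sparse factorization. \emph{SIAM Journal on Matrix Analysis and Applications} 11, 134--172.

\bibitem[Miller(2021)]{miller}
Miller, J. W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. \emph{Journal of Machine Learning Research} 22(168), 1--53.

\bibitem[Momozaki and Nakagawa(2023)]{momozaki}
Momozaki, T. and Nakagawa, T. (2023). Robustness of Bayesian ordinal response model against outliers via divergence approach. arXiv:2305.07553.

\bibitem[Nesterov and Nemirovskii(1994)]{nesterov}
Nesterov, Y. and Nemirovskii, A. (1994). \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, Philadelphia.

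\bibitem[Nikai and Muroya(2026)]{nikai}
Nikai, S. and Muroya, S. (2026). The $\gamma$-lasso for sparse precision matrix estimation: Existence and finite sample breakdown points. arXiv:2612.18593.

\bibitem[Onizuka and Hashimoto(2023)]{onizuka}
Onizuka, T. and Hashimoto, S. (2023). Robust Bayesian graphical modeling using $\gamma$-divergence. arXiv:2312.07262.

\bibitem[Roverato(2002)]{roverato}
Roverato, A. (2002). Hyper inverse Wishart distribution for non-decomposable graphs and its application to Bayesian inference for Gaussian graphical models. \emph{Scandinavian Journal of Statistics} 29, 391--411.

\bibitem[Uhler et~al.(2018)]{uhler}
Uhler, C., Lenkoski, A. and Richards, D. (2018). Exact formulas for the normalizing constants of Wishart distributions for graphical models. \emph{Annals of Statistics} 46, 90--118.

\bibitem[Wang(2012)]{wang}
Wang, H. (2012). Bayesian graphical lasso models and efficient posterior computation. \emph{Bayesian Analysis} 7, 867--886.

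\end{thebibliography}
\end{document}
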